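# An Exact Asymptotic Law for the Allocation of Readout Neurons at Optimal Equilibria of STDP

Claude

*Autonomous unpublished manuscript*

A winner-take-all circuit that learns a population code through STDP has to divide its neurons among the possible stimuli. When neuronal excitabilities are fixed, this division is its only record of the stimulus prior. We determine the division exactly for smooth, injective codes of one circular variable with T spikes per input pattern. The result holds as T → ∞, with a number of readout neurons proportional to √T, for weights that asymptotically attain the global optimum of the learning objective. The density of preferred stimuli obeys an explicit equation derived from Euler's product ∏(1 − zⁿ). With fixed excitabilities, the circuit stores a compressed prior, with a local exponent strictly between 1/3 and 1, and only the Jeffreys prior is stored without distortion. With learned excitabilities, the exponent of the allocation lies strictly between 0 and 1/3. As the supply of neurons grows, the first allocation tends to the stimulus prior and the second to the Jeffreys prior. We also obtain the limiting value of the objective and the limiting decoding error in every range of stimuli.

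## 1 Introduction

Some stimuli are common and others are rare, and a decoder ought to exploit the difference. A simple way for a neural circuit to do so is to devote more neurons to the common ones. This costs resolution elsewhere, so a circuit of limited size has to compromise.

Habenschuss, Puhr, and Maass (2013) showed that spike-timing-dependent plasticity (STDP) in a stochastic winner-take-all (WTA) circuit fits a mixture model to a population code. In their simulations, the weights approached the likelihood-decoding weights of Jazayeri and Movshon (2006). All components of their mixture have equal weight, so a nonuniform prior can be expressed only through the number of neurons assigned to each stimulus. They observed that frequent or relevant stimuli attract more neurons, and they reported that the resulting implicit prior agreed with the Bayesian prediction.

We ask how many neurons each stimulus receives at the optimum, and hence which prior the circuit stores. Two arguments give conflicting answers. If the circuit is viewed as a generative model, the density of neurons should equal the stimulus density p. If it is viewed as a quantizer, the density should be proportional to $p^{1/3}$ (Panter & Dite, 1951). The first argument neglects the gaps between preferred stimuli, and the second neglects the noise. In the simulations of Habenschuss et al., gaps and noise are of comparable size.

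Here we solve the problem in this intermediate regime, for one circular stimulus variable and in the limit of many input spikes. The two classical answers turn out to be the end points of a single explicit law. Our results describe global optima of the learning objective and all weights that approach the optimal value. We do not prove that STDP reaches such weights from an arbitrary initial state.

Section 2 states the law and its consequences for priors and decoding. Section 3 relates it to simulations, earlier theory, and experiment. All proofs are in the appendix.

## 2 Results

**2.1 Circuit Model and Assumptions.** A stimulus θ on the circle has a continuous density p > 0. A fixed number M of sensory neurons have tuning functions $q_j(\theta)>0$ with $\sum_jq_j=1$. We assume that $q=(q_1,\dots,q_M)$ is injective and twice continuously differentiable, and that the Fisher information per spike,

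$$J(\theta)=\sum_j q_j'(\theta)^2/q_j(\theta),$$

is positive. The probability density proportional to $\sqrt J$ is the Jeffreys prior.

As in the theory of Habenschuss et al. (2013, section A.3), the total input activity is constant. Write $P_r$ for the multinomial distribution of T spikes with probability vector r. Given θ, the spike counts x have distribution $P_{q(\theta)}$, which is the law of independent Poisson counts conditioned on their sum. The input distribution is $P^*=\int p(\theta)P_{q(\theta)}\,\mathrm d\theta$.

An output spike comes from readout neuron $k\in\{1,\dots,N\}$ with probability

$$P(k|x)\propto\pi_k\exp\Big(\sum_jw_{kj}x_j\Big).\tag{2.1}$$

We consider two circuits. With *fixed excitabilities*, $\pi_k=1/N$, as in the original model. With *learned excitabilities*, the probability vector π is optimized too, as in Nessler, Pfeiffer, Buesing, and Maass (2013).

At each spike of neuron k, STDP changes $w_{kj}$ by $\eta(\alpha x_je^{-w_{kj}}-1)$. In terms of $r_{kj}=e^{w_{kj}}/(\alpha T)$, the averaged dynamics is

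$$\dot r_k=\eta\,E\big[P(k|x)\,(x/T-r_k)\big].\tag{2.2}$$

At equilibrium, the $r_k$ of every active neuron is a probability vector, and the dynamics preserves this property. We therefore let the $r_k$ range over the probability simplex, with no further restriction. Equation 2.1 is then the posterior of the mixture $Q=\sum_k\pi_kP_{r_k}$. Up to an additive constant, the objective that STDP decreases is

$$D=\mathrm{KL}(P^*\,\|\,Q).\tag{2.3}$$

Minimizers of D exist by compactness. They are fixed points of expectation-maximization, and hence equilibria of equation 2.2.

The preferred stimulus of neuron k is $\psi_k=\psi(r_k)$, where ψ(r) is a value of θ that maximizes $\sum_jr_j\log q_j(\theta)$. The neuron has likelihood-decoding weights exactly when $r_k=q(\psi_k)$.

We study sequences of circuits with

$$T\to\infty,\qquad N/\sqrt T\to\nu\in(0,\infty).\tag{2.4}$$

Such a sequence is *asymptotically optimal* if $D-\min D\to0$. The assumptions of this section apply throughout theorems 1 to 3.

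**2.2 The Allocation Law.** The input determines the stimulus up to a standard deviation $(TJ)^{-1/2}$. If preferred stimuli have probability density ρ, the number of neurons per standard deviation is

$$d(\theta)=\nu\rho(\theta)/\sqrt{J(\theta)}.$$

Two functions of d govern the circuit. With $t=4\pi^2d^2$, they are

$$\Phi(d)=-\sum_{n\ge1}\log(1-e^{-nt}),\qquad v(d)=1-d\,\Phi'(d)=1+2\sum_{n\ge1}\frac{nt}{e^{nt}-1}.\tag{2.5}$$

**Theorem 1.** *For each of the two circuits, exactly one positive probability density ρ satisfies, with some constant c > 0,*

$$\rho(\theta)=c\,p(\theta)\,v(d(\theta))\qquad\text{(fixed excitabilities)},\tag{2.6}$$

$$\rho(\theta)=c\,p(\theta)\,\big[v(d(\theta))-1\big]\qquad\text{(learned excitabilities)}.\tag{2.7}$$

*Put a = ρ in the first case and a = p in the second. Every asymptotically optimal sequence satisfies*

$$\frac1N\sum_k\delta_{\psi_k}\to\rho,\qquad\sum_k\pi_k\delta_{\psi_k}\to a,\qquad\frac1N\sum_k|r_k-q(\psi_k)|\to0,$$

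*where the first two limits are weak limits of measures. Moreover,*

$$D\to\mathcal E(a,\rho):=\int p\log\frac pa+\int p\,\Phi\big(\nu\rho/\sqrt J\big).\tag{2.8}$$

The first term of equation 2.8 is the cost of using a wrong prior. The second is the cost of the gaps between preferred stimuli. With fixed excitabilities, one density has to serve both purposes. With learned excitabilities, the first cost disappears and the neurons are placed to minimize the second.

**2.3 Fixed and Learned Excitabilities Lead to Different Codes.** Equations 2.6 and 2.7 differ only by the subtraction of 1, but they depart from the cube-root law in opposite directions. Define the local exponents

$$\gamma_{\rm fix}(d)=\Big(1-\frac{d\,v'(d)}{v(d)}\Big)^{-1},\qquad\gamma_{\rm learn}(d)=\Big(1-\frac{d\,v'(d)}{v(d)-1}\Big)^{-1}.$$

**Theorem 2.** *For all d > 0,*

$$0<\gamma_{\rm learn}(d)<\tfrac13<\gamma_{\rm fix}(d)<1.\tag{2.9}$$

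*For any two stimuli, the density of theorem 1 satisfies*

$$\frac{\rho(\theta_1)}{\rho(\theta_2)}=\Big(\frac{p(\theta_1)}{p(\theta_2)}\Big)^{\gamma}\Big(\frac{J(\theta_1)}{J(\theta_2)}\Big)^{(1-\gamma)/2},\tag{2.10}$$

*where γ is the circuit's local exponent at some point between $d(\theta_1)$ and $d(\theta_2)$. In particular, ρ = p if and only if p is the Jeffreys prior.*

*As ν → 0, both allocations converge uniformly to the density proportional to $(pJ)^{1/3}$. As ν → ∞, the allocation converges uniformly to p for fixed excitabilities and to the Jeffreys prior for learned excitabilities.*

For example, if J is constant, a circuit with fixed excitabilities stores prior odds of 8:1 as odds strictly between 2:1 and 8:1. Table 1 shows that most of the transition occurs between d = 0.2 and d = 0.5. If d ≥ 0.5 everywhere, equation 2.6 puts ρ within about 0.1% of p.

Table 1: Values Computed from Equation 2.5.

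| d | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 |
|---|---|---|---|---|---|
| v | 8.37 | 2.21 | 1.22 | 1.023 | 1.001 |
| $\gamma_{\rm fix}$ | 0.34 | 0.36 | 0.49 | 0.81 | 0.98 |
| $\gamma_{\rm learn}$ | 0.31 | 0.24 | 0.15 | 0.09 | 0.05 |

The law also covers relevance signals. Multiplying the learning rate by a continuous function m(θ) > 0 has the same effect on equation 2.2 as replacing p by a multiple of mp. Equation 2.6 thus quantifies the reallocation seen in Figure 6 of Habenschuss et al. (2013). If excitabilities are learned under the same signal, the optimal reallocation vanishes as ν → ∞.

**2.4 Decoding Accuracy and the Implicit Prior.** Let k be the neuron that fires. Let Δ be the distance between $\psi_k$ and the true stimulus in standard deviations of the input, that is, measured with the line element $\sqrt{TJ}\,\mathrm d\theta$.

**Theorem 3.** *For either circuit, every asymptotically optimal sequence, and every continuous function χ,*

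$$E[\chi(\psi_k)]\to\int\chi\,p,\qquad E[\chi(\psi_k)\Delta^2]\to\int\chi\,p\,\big(1+v(d)\big).\tag{2.11}$$

*If the circuits are instead probed with a spike pattern x that stays fixed as T → ∞, the distribution of $\psi_k$ converges weakly to the density proportional to*

$$a(\theta)\prod_jq_j(\theta)^{x_j}.\tag{2.12}$$

A single output spike therefore has local mean squared error 1 + v(d), compared with 2 for a sample from the exact posterior. Equation 2.12 shows how to observe the stored prior. On weak inputs, a circuit with fixed excitabilities samples from a posterior with the correct likelihood and the compressed prior ρ.

**2.5 Equal Spacing Is Optimal at Every Density.** It is easy to compute the cost of an equally spaced array of neurons. The main difficulty is to exclude all other arrangements, because the objective is not convex and each neuron competes with many others. The following exact result does this for the local Gaussian problem.

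**Theorem 4.** *Let g be the standard Gaussian density wrapped onto a circle of any length ℓ. For all points $y_1,\dots,y_n$ and all probability vectors $(a_1,\dots,a_n)$,*

$$\mathrm{KL}\Big(\text{uniform}\ \Big\|\ \sum_{k=1}^na_k\,g(\cdot-y_k)\Big)\ge\Phi(n/\ell).\tag{2.13}$$

*Equality holds exactly for equally spaced points with equal weights. As a joint function of points and weights, the divergence has no other local minima.*

## 3 Discussion

The law suggests why the original simulations looked Bayesian. Their tuning functions give J ≈ 0.446. Their postsynaptic filter corresponds to a counting window of 44 ms, which contains about 82 spikes. The stimulus circle is thus about 38 standard deviations long. With 20 readout neurons, d ≈ 0.53 and $\gamma_{\rm fix}\approx0.99$, whereas 10 neurons give $\gamma_{\rm fix}\approx0.42$. These numbers are only illustrative, since the simulations had finite and fluctuating spike counts.

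Two questions remain open. The first is whether poorer local optima can trap STDP. Theorem 4 excludes them only for the homogeneous Gaussian problem with free mixture weights. The second concerns stimuli with several dimensions, where our argument by counting zeros is unavailable.

**3.1 Related Work.** The relation between STDP and mixture models is due to Nessler and colleagues (see Nessler et al., 2013) and, for population codes, to Habenschuss et al. (2013). The latter studied allocation by simulation.

Allocation laws are classical for hard competition. They include the cube-root law (Panter & Dite, 1951; Zador, 1982), the principle of equal distortion per cell (Gersho, 1979), and the exponent 2/3 of Kohonen maps (Ritter & Schulten, 1986). Claussen and Schuster (2002) found a law for the elastic net that is not a power law, caused by an explicit elastic coupling. Ganguli and Simoncelli (2014) obtained a cell density proportional to the prior for encoders that maximize information. Theorem 1 connects the cube-root and proportional laws in a single circuit, without any added coupling.

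Soft competition has been studied as deterministic annealing (Rose, 1998) and as entropy-regularized quantization (Lakshmanan & Pichler, 2023). The closest quantitative results that we know concern Gaussian mixtures. Ma, Wu, and Yang (2024) determined, up to constant factors, how many components a given accuracy requires. They also showed that the error cannot vanish if there are too few components relative to the width of the target. Abbott and Machta (2019), in a perturbative study of channel capacity, computed the entropy deficit $e^{-4\pi^2d^2}$ of a dense, equally spaced array, which is also the leading term of Φ. For the divergence in equation 2.3 and the proportional regime of equation 2.4, we obtain the exact limiting optimum and the allocation that attains it. To our knowledge, equations 2.6 to 2.8 are new.

Two proof ideas are borrowed. Comparing an extremal function with its own translate and counting zeros comes from the theory of optimal quadrature (see Motornyi, 1974; Oskolkov, 1979; Zhensykbaev, 1981; and, for variation-diminishing kernels, Nguyen, 1987). Theorem 4 adapts this device to the log likelihood. Bounding mutual information through an efficient estimator, as in section A.5, follows Brunel and Nadal (1998).

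**3.2 Experimentally Testable Predictions.** If a circuit with fixed excitabilities operates near its optimum, its responses to weak stimuli should underweight the prior and favor stimuli with high Fisher information. Since ν decreases with T, training with more reliable inputs should make the stored prior less faithful, as should a loss of neurons.

Theorem 3 also gives a test that requires no knowledge of p. Neurons preferring stimuli near θ have a mean firing rate R proportional to p/ρ. Their squared tuning width, in units of the input variance, is W = 1 + v(d). Across preferred stimuli, R(W − 1) should be constant if excitabilities are fixed, and R(W − 2) should be constant if they are learned.

## 4 Conclusion

For smooth circular codes with a large, fixed spike count, the optimal equilibria of STDP are governed by the number of readout neurons per standard deviation of the input. With fixed excitabilities, about one neuron per two standard deviations suffices for an accurate implicit prior, and much sparser circuits approach the cube-root law. With learned excitabilities, adding neurons instead drives the allocation toward the Jeffreys prior.

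## Appendix: Methods

We write φ for the standard Gaussian density. The letter C denotes constants that do not depend on T or on the weights.

**A.1 Properties of the Law and Proof of Theorem 2.** Put $z=e^{-t/2}$. Poisson summation and Jacobi's triple product give

$$\sum_{l\in\mathbb Z}\phi\Big(\frac{l-y}d\Big)=d\sum_{n\in\mathbb Z}z^{n^2}e^{2\pi iny}=d\prod_{n\ge1}(1-z^{2n})\,\big|1+z^{2n-1}e^{2\pi iy}\big|^2.$$

The logarithm of each modulus has mean zero in y. Hence

$$\int_0^1\log\sum_l\phi\Big(\frac{l-y}d\Big)\,\mathrm dy=\log d-\Phi(d).\tag{A.1}$$

Equation 2.9 follows from three observations.

1. The function $u/(e^u-1)$ has a negative derivative. So v′ < 0, and both exponents lie in (0, 1).

2. As a function of $\beta=d^{-2}$, the left side of equation A.1 has a positive second derivative, namely an average of variances of $(l-y)^2/2$. Its first derivative is $-d^2v/2$. Thus $(d^2v)'>0$, which says that $\gamma_{\rm fix}>1/3$.

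3. Expanding equation 2.5 in geometric series and exchanging the sums gives
$$t(v-1)=2\sum_{m\ge1}\frac1{m^2}\Big(\frac{mt/2}{\sinh(mt/2)}\Big)^2.\tag{A.2}$$
This has a negative derivative, which says that $\gamma_{\rm learn}<1/3$.

As t → 0, dominated convergence shows that the right side of equation A.2 tends to π²/3 and that its derivative in log t tends to 0. So v → ∞ and both exponents tend to 1/3. As t → ∞, we have $v-1\sim2te^{-t}$ and $-d\,v'\sim4t^2e^{-t}$. So $\gamma_{\rm fix}\to1$ and $\gamma_{\rm learn}\to0$.

Write $\tilde v=v$ for fixed excitabilities and $\tilde v=v-1$ for learned ones. The allocation law reads

$$d/\tilde v(d)=c\nu\,p/\sqrt J.\tag{A.3}$$

The left side is an increasing continuous bijection of (0, ∞). Each c therefore determines a continuous positive function d(θ), and exactly one c gives $\int d\sqrt J=\nu$. This proves the existence and uniqueness of ρ.

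The logarithm of the left side of equation A.3 has derivative 1/γ in log d, so the mean value theorem gives equation 2.10. Since γ < 1, the identity ρ = p forces $p/\sqrt J$ to be constant. The converse follows from equation A.3.

Finally, max d / min d is at most the corresponding ratio for $p/\sqrt J$. Thus d tends uniformly to 0 or ∞ with ν. The limits of the exponents, inserted in equation 2.10, give the limits in theorem 2. ∎

**A.2 Proof of Theorem 4.** We use Sturm's theorem: the number of sign changes around the circle of a solution of the heat equation with continuous initial data does not increase with time (Pólya, 1933; Angenent, 1988). It has the following consequence.

*Zero count.* Suppose that a nonzero signed measure f is a weak limit of continuous functions with at most 2s sign changes. Then g ∗ f has at most 2s zeros, counted with multiplicity.

To see this, let U(y, τ) be the convolution of f with the wrapped Gaussian of variance τ. The bound on sign changes passes to U(·, τ) for each τ > 0. The function U is analytic, and U(·, 1) is not identically zero. At a zero $y_0$ of order i of U(·, 1), Taylor expansion shows that $\epsilon^{-i}U(y_0+\epsilon z,1-\epsilon^2)$ tends to a nonzero multiple of the ith Hermite polynomial. This polynomial has i simple real roots. Every zero of order i thus accounts for i sign changes at a slightly earlier time, which proves the zero count.

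Now take any local minimum of the divergence. After merging coincident points and dropping zero weights, its mixing measure μ has $s\le n$ atoms $y_1,\dots,y_s$, in cyclic order. Put

$$G=\ell\,g*\mu,\qquad H=g*(1/G-1).$$

The divergence is minus the mean of log G. A perturbation δμ of total mass zero changes this mean by

$$\int H\,\mathrm d(\delta\mu)+O\big(\|g*\delta\mu\|_\infty^2\big).\tag{A.4}$$

Varying the weights shows that $H(y_k)$ does not depend on k. Its value is zero, because $\int H\,\mathrm d\mu=0$. Varying the positions gives $H'(y_k)=0$.

*H is positive away from the atoms.* Replacing the atoms by narrow bumps shows that the zero count applies to $\ell\mu-\mathrm dy$ with the bound 2s. So G − 1 has at most 2s zeros, and so has 1/G − 1. A second application shows that H has at most 2s zeros with multiplicity. Its zeros are therefore precisely the atoms, each of order two, and H does not change sign. Since G is nonconstant with mean 1, Jensen's inequality shows that H has positive mean. Hence

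$$H>0\ \text{away from the atoms},\qquad H''(y_k)>0.\tag{A.5}$$

*The atoms are equally spaced and equally weighted.* We may assume s ≥ 2. Let λ be the smallest gap, and let a subscript λ denote translation to the right by λ. Suppose that $\mu_\lambda\ne\mu$.

The two measures share an atom. Their difference therefore has at most 2s − 1 atoms, and so at most 2s − 2 sign changes around the circle. Thus $G_\lambda-G$ has at most 2s − 2 zeros. It has the same sign as $1/G-1/G_\lambda$, so

$$K=H-H_\lambda=g*(1/G-1/G_\lambda)$$

has at most 2s − 2 zeros with multiplicity.

We now count these zeros from below. Let $s_1$ of the gaps have length λ. If $y_{k+1}-y_k=\lambda$, then K has a zero of order at least two at $y_{k+1}$. For each longer gap, equation A.5 gives

$$K(y_k+\lambda)=H(y_k+\lambda)>0,\qquad K(y_{k+1})=-H(y_{k+1}-\lambda)<0.$$

These $2(s-s_1)$ points have alternating signs, so each arc between consecutive ones contains an odd number of zeros. An arc containing i of the $s_1$ multiple zeros therefore contains at least 2i + 1 zeros. The total is at least $2(s-s_1)+2s_1=2s$, and this bound also holds when $s_1=s$. The contradiction proves that $\mu_\lambda=\mu$, which gives equal gaps and equal weights.

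*All n components are used.* Suppose that s < n. If a component has weight zero, move it slightly off the atoms if necessary and give it weight ε. By equations A.4 and A.5, the mean of log G increases at order ε.

Otherwise, two components with positive weights $a_1,a_2$ coincide. Displace them by $a_2\epsilon$ and $-a_1\epsilon$. Then $g*\delta\mu=O(\epsilon^2)$, and the mean increases at order ε² because H″ > 0. Both cases contradict local optimality.

A global minimum exists by compactness, so it is the regular array of n points. By equation A.1, its value is Φ(n/ℓ). ∎

**A.3 The Maximum Likelihood Estimate.** From now on, we parameterize stimuli by the arc length $\int\sqrt J\,\mathrm d\theta$. The statements to be proved are invariant under this change, and q remains $C^2$. We then have J = 1 and d = νρ. Differences of stimuli are signed distances along the shorter arc.

Let Γ be the curve traced by q. For $r=q(\theta_0)$, the function $\sum_jr_j\log q_j(\theta)$ has its unique maximum at $\theta_0$, with second derivative −1. By compactness and the implicit function theorem, ψ is unique and $C^1$ near Γ. Its gradient at q(θ) is $(q_j'/q_j)_j$. Since the circle is bounded, $|\psi(r)-\psi(r')|\le C|r-r'|$ whenever one of r, r′ is sufficiently close to Γ.

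Hoeffding's inequality gives a $c_0>0$ such that, for all r and T,

$$E_{P_r}\exp\big(c_0T|x/T-r|^2\big)\le C.\tag{A.6}$$

Put $\hat\theta=\psi(x/T)$. The central limit theorem and the delta method show that

$$\sqrt T\big(\hat\theta-\psi(r_T)\big)\Rightarrow\mathcal N(0,1)\quad\text{under }P_{r_T},\text{ whenever }\operatorname{dist}(r_T,\Gamma)\to0.\tag{A.7}$$

Since this holds for every such sequence, it holds uniformly over shrinking neighborhoods of Γ. By equation A.6, these variables are uniformly sub-Gaussian. In particular, $\zeta=\sqrt T(\hat\theta-\theta)$ has bounded fourth moments, and $E[\zeta^2|\theta]\to1$ uniformly.

**A.4 A Lower Bound for Arbitrary Weights.** Consider any sequence of circuits with finite D that satisfies equation 2.4. Pass to a subsequence along which $\sum_k\pi_k\delta_{r_k}$ and $N^{-1}\sum_k\delta_{r_k}$ converge weakly on the simplex. Restrict the limits to Γ and identify Γ with the circle. This gives measures $\bar\pi$ and $\bar\mu$ of mass at most 1. Let $\bar a$ and $\bar\rho$ be the densities of their absolutely continuous parts.

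We include a perturbation that is needed only for theorem 3. Fix an arc A and a small number τ of either sign. Put $\delta=T^{-1/4}$, and let B be the event $\operatorname{dist}(x/T,\Gamma)\le\delta$. By equation A.6, $P^*(B^c)\le Ce^{-c_0\sqrt T}$. Define

$$\xi_k=\sqrt T(\hat\theta-\psi_k),\qquad h_k=\tfrac\tau2\,\xi_k^2\,1_A(\psi_k)\,1_B,\qquad b(\theta)=\big(1-\tau1_A(\theta)\big)^{-1/2}.$$

With k drawn from equation 2.1, and with the convention Φ(0) = ∞, we claim that

$$\liminf\,(D-Eh_k)\ge\mathcal E(b\bar a,b\bar\rho).\tag{A.8}$$

*Step 1: Reduction to Gaussians on the circle.* Let $\tilde Q=\sum_k\pi_ke^{h_k}P_{r_k}$. For small |τ|, section A.3 gives $E_{P_{r_k}}e^{2h_k}\le C$ for all k, so $\tilde Q$ has bounded mass. Jensen's inequality gives $E[h_k|x]\le\log(\tilde Q/Q)$, and hence

$$D-Eh_k\ge E\log(P^*/\tilde Q).$$

Fix ε > 0 and put $Y=\hat\theta+\sqrt{\epsilon/T}\,Z$, where Z is an independent standard Gaussian. Let $p_T$ and $\tilde p_T$ be the densities of Y under the restrictions of $P^*$ and $\tilde Q$ to B. Call neuron k *near* if $\operatorname{dist}(r_k,\Gamma)\le2\delta$. Set

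$$G_T=\sum_{k\ \rm near}\pi_k\,b(\psi_k)\,g_k(\cdot-\psi_k),$$

where $g_k$ is the wrapped Gaussian density of variance $(b(\psi_k)^2+\epsilon)/T$. Then

$$\|p_T-p\|_1\to0,\qquad\|(\tilde p_T-G_T)_+\|_1\to0.\tag{A.9}$$

To verify this, first note that neurons that are not near contribute mass o(1) to $\tilde p_T$, by equation A.6 and the Cauchy–Schwarz inequality. For a near neuron, we obtain an upper bound by weighting $P_{r_k}$ with $\exp(\frac\tau2\xi_k^21_A(\psi_k))$ and dropping the restriction to B.

Write $b=b(\psi_k)$. By equation A.7 and uniform integrability, the weighted law of $\xi_k$ converges weakly to $b\,\mathcal N(0,b^2)$, and its mass converges to b. After $\sqrt\epsilon Z$ is added, the densities converge pointwise, and so in $L^1$ by Scheffé's lemma. The convergence is uniform over near neurons, which proves the second limit. The same argument applied to $P_{q(\theta)}$, together with the continuity of p, proves the first.

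Now fix $c_*>0$ and R > 0. On B, let u be the larger of −R and $\log[p(Y)/(G_T(Y)+c_*)]$. Off B, let u = −R. This variable is bounded uniformly in T. The inequality $\log z\ge1-1/z$ gives

$$E\log(P^*/\tilde Q)\ge Eu+1-\sum_x\tilde Q(x)\,E_Ze^u.$$

By equation A.9, the last sum is at most $1+Ce^{-R}+o(1)$, and $Eu\ge\int p\log[p/(G_T+c_*)]-o(1)$. Letting R → ∞ yields

$$\liminf\,(D-Eh_k)\ge\liminf\int p\log\frac p{G_T+c_*}.\tag{A.10}$$

*Step 2: A bound on each arc.* Fix κ > 0. Let I be a proper closed arc that contains neither end point of A, so that b is constant near I. Put $\sigma=\sqrt{(b^2+\epsilon)/T}$ and $\nu'=\nu\sqrt{b^2+\epsilon}$. Then Nσ → ν′.

Consider the near neurons with $\psi_k$ within δ of I. Their vectors $r_k$ lie in shrinking neighborhoods of q(I). Their number is therefore at most $N(\bar\mu(I)+o(1))$, and their total weight in $G_T$ is at most $b\bar\pi(I)+o(1)$. Since δ/σ is of order $T^{1/4}$, all other terms of $G_T$ contribute o(1) uniformly on I. So do the Gaussian tails that wrap around the circle.

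To absorb these terms and $c_*$, add $\lceil\kappa N|I|\rceil$ Gaussians of standard deviation σ, equally spaced in I, with equal weights and total weight κ|I|. Their sum on I is at least

$$\phi\big(1/(\kappa\nu')\big)/\nu'-o(1).$$

Choose $c_*$ smaller than this limit for both values of b. The choice does not depend on I.

For large T, the function $G_T+c_*$ is now bounded on I by a positive combination of Gaussians of standard deviation σ. Periodizing them with period |I| only increases the combination. Theorem 4, on a circle of length |I|/σ, then gives

$$\limsup\frac1{|I|}\int_I\log(G_T+c_*)\le\log\Big(b\frac{\bar\pi(I)}{|I|}+\kappa\Big)-\Phi\Big(\nu'\Big(\frac{\bar\mu(I)}{|I|}+\kappa\Big)\Big).$$

*Step 3: Passage to the limit.* The functions $\log(G_T+c_*)$ are bounded in $L^2$, because $G_T$ is nonnegative with bounded integral. By step 2 and Lebesgue's differentiation theorem, each of their weak limit points is almost everywhere at most

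$$\log(b\bar a+\kappa)-\Phi\big(\nu'(\bar\rho+\kappa)\big).$$

Insert this bound in equation A.10 and let κ and ε decrease to zero. Monotone convergence gives equation A.8. ∎

**A.5 A Matching Construction.** Let a and ρ be as in theorem 1. Divide the circle into N arcs $I_k=[\theta_k,\theta_{k+1})$, each of ρ-mass 1/N. Set $r_k=q(\theta_k)$ and $\pi_k=\int_{I_k}a$. For fixed excitabilities, this gives $\pi_k=1/N$, as required. We estimate the two terms of

$$D=E\log\frac{P^*}{P_{q(\theta)}}-E\log\frac Q{P_{q(\theta)}}.$$

The first term is minus the mutual information between θ and x. Put $V_T=E\operatorname{Var}(\zeta|x)$, so that $V_T\le E\zeta^2\to1$. Gaussians maximize entropy at a given variance. Together with Jensen's inequality, this gives

$$E\log\frac{P^*}{P_{q(\theta)}}\le\int p\log p+\frac12\log\frac{2\pi eV_T}T.\tag{A.11}$$

For the second term, write $\theta=\theta_k+y|I_k|$ with 0 ≤ y < 1. For each fixed integer l, uniformly in θ,

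$$\sqrt T(\theta_{k+l}-\theta)=\frac{l-y}{d(\theta)}+o(1),\qquad\sqrt T\,\pi_{k+l}=\frac{a(\theta)}{d(\theta)}+o(1).$$

Taylor expansion gives

$$\log\frac{P_{q(\theta+u/\sqrt T)}}{P_{q(\theta)}}=uZ_T-\frac{u^2}2+o(1),\qquad Z_T=\frac1{\sqrt T}\sum_jx_j\frac{q_j'(\theta)}{q_j(\theta)}.$$

The error tends to zero in $L^1(P_{q(\theta)})$, uniformly in θ and in bounded u. The variable $Z_T$ has mean 0 and variance 1, and it converges in law to a standard Gaussian Z, uniformly in θ.

We bound Q from below by keeping only the terms with |l| ≤ R. The logarithm of a sum of exponentials is Lipschitz in the exponents, so we may take limits under the expectation. Since $e^{uZ-u^2/2}=\sqrt{2\pi}\,e^{Z^2/2}\phi(Z-u)$, we obtain

$$E\Big[\log\frac Q{P_{q(\theta)}}\,\Big|\,\theta\Big]\ge\frac12\log\frac{2\pi e}T+\log\frac ad+E_Z\log\sum_{|l|\le R}\phi\Big(Z-\frac{l-y}d\Big)-o(1).$$

Integrate against p. The arcs shrink and the last expectation is continuous in (θ, y), so in the limit y is averaged uniformly over [0, 1]. Then let R → ∞ by monotone convergence. By periodicity and equation A.1, the average over y equals log d − Φ(d) for every Z. Combining this with equation A.11 yields

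$$\min D\le\mathcal E(a,\rho)+\tfrac12\log V_T+o(1)\le\mathcal E(a,\rho)+o(1).\tag{A.12}$$

**A.6 Proof of Theorem 1.** Take an asymptotically optimal sequence and any subsequence as in section A.4. Equation A.8 with τ = 0 and equation A.12 give

$$\mathcal E(\bar a,\bar\rho)\le\liminf D\le\limsup D\le\mathcal E(a,\rho).\tag{A.13}$$

For fixed excitabilities, $\bar a=\bar\rho$. The function $z\mapsto p\,(-\log z+\Phi(\nu z))$ has the strictly increasing derivative $-p\,v(\nu z)/z$. By equation 2.6, this derivative equals −1/c at z = ρ(θ). Strict convexity gives

$$\mathcal E(\bar\rho,\bar\rho)-\mathcal E(\rho,\rho)\ge\frac1c\Big(1-\int\bar\rho\Big)\ge0,$$

and the left side vanishes only if $\bar\rho=\rho$ almost everywhere.

For learned excitabilities, the same argument applies to $z\mapsto p\,\Phi(\nu z)$. Its derivative $-p\,(v(\nu z)-1)/z$ is strictly increasing and equals −1/c at ρ(θ), by equation 2.7. In addition, $\int p\log(p/\bar a)\ge0$, with equality only if $\bar a=p$.

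In both cases, equation A.13 forces $\bar a=a$, $\bar\rho=\rho$, and $D\to\mathcal E(a,\rho)$. These densities have mass 1, so the limit measures have no singular part and no mass off Γ. The subsequence was arbitrary. Hence $\sum_k\pi_k\delta_{r_k}$ and $N^{-1}\sum_k\delta_{r_k}$ converge to the images of a and ρ under q. The remaining assertions follow because ψ is continuous near Γ and ψ(q(θ)) = θ. ∎

**A.7 Proof of Theorem 3.** By theorem 1 and equation A.8,

$$\limsup Eh_k\le\int_Ap\,\big[\log b+\Phi(d)-\Phi(bd)\big]=\frac\tau2\int_Ap\,v(d)+O(\tau^2).$$

Divide by τ/2 and let τ tend to zero from both sides. The event $B^c$ is negligible because $\xi_k^2\le CT$. We obtain $E[\xi_k^21_A(\psi_k)]\to\int_Ap\,v(d)$ for every arc A, and hence

$$E[\chi(\psi_k)\xi_k^2]\to\int\chi\,p\,v(d).\tag{A.14}$$

In particular, $\xi_k$ is bounded in $L^2$, and $\psi_k-\theta\to0$ in probability. This proves the first limit in equation 2.11. Together with section A.3, it also gives

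$$E[\chi(\psi_k)\zeta^2]\to\int\chi\,p.\tag{A.15}$$

Since $\min D\to\mathcal E(a,\rho)$, equation A.12 forces $V_T\to1$. Therefore

$$E\big[E[\zeta|x]^2\big]=E\zeta^2-V_T\to0.$$

Given x, the variables k and θ are independent. The Cauchy–Schwarz inequality then gives

$$E[\chi(\psi_k)\xi_k\zeta]=E\big[\chi(\psi_k)\,\xi_k\,E[\zeta|x]\big]\to0.\tag{A.16}$$

We have $\Delta=|\zeta-\xi_k|$ unless this difference reaches more than halfway around the circle, an event whose probability tends to zero. On that event, the triangle inequality shows that the two squares differ by at most $4|\zeta\xi_k|$. This contributes o(1), since $\xi_k$ is bounded in $L^2$ and ζ in $L^4$. Equations A.14 to A.16 now give the second limit in equation 2.11.

For a fixed probe x, equation 2.1 gives $P(k|x)\propto\pi_k\prod_jr_{kj}^{x_j}$. The product is continuous in $r_k$ and positive on Γ. The convergence of $\sum_k\pi_k\delta_{r_k}$ established in section A.6 therefore yields equation 2.12. ∎
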